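# Arithmetic PCA without Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual algorithms for principal component analysis (PCA) on encrypted data find one component, deflate the matrix, and start again. Their multiplicative depth therefore grows linearly with the number of components. We show that this growth is unnecessary for $d\times d$ symmetric matrices scaled so that $0\preceq A\preceq I$.

If all eigenvalues are at least $g$ apart, a deterministic division-free circuit of polynomial size computes the projectors onto all $d$ components, in order and to accuracy $\varepsilon$, in depth $\log_2(1/g)+O(\log\log(1/(g\varepsilon)))$. For $g\le 1/(8d)$ and $\varepsilon\le1/10$, we prove that the first projector alone needs this depth, up to the doubly logarithmic term.

With no gap assumption, a second, randomized circuit computes a full eigendecomposition with backward error $\varepsilon$ and failure probability $\delta$. With $\ell=\log_2(d/(\varepsilon\delta))$, it uses $O(\ell)$ matrix products, $d^2\ell^{O(1)}$ scalar operations, $O(\ell)$-bit words and depth $\log_2(1/\varepsilon)+O(\log(d\ell/\delta))$. This yields the stable parallel eigensolver of nearly matrix multiplication cost conjectured by Ben-Or and Eldar.

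## 1 Introduction

PCA describes a data set by the leading eigenvectors of its covariance matrix. When the data are private, homomorphic encryption (HE) lets a server compute these vectors without seeing the matrix. The CKKS scheme [6] offers approximate additions and multiplications, but no native division and no branching on the data. Its main resource is multiplicative depth, which determines the parameters and how often bootstrapping is needed.

Cheon, Choe, Jung, Kim, Lee and Park [5] adapted PCA to these rules. Their variant of Krasulina's iteration is polynomial, and the client normalizes each vector once, after decryption. To obtain $k$ components, they run the iteration $k$ times and deflate the matrix by $A\leftarrow\|\mathbf v\|^2A-A\mathbf v\mathbf v^t$ between the runs. The total depth is thus the sum of the depths of the $k$ runs.

We ask how far this can be improved. Finding all components at once requires the circuit to separate eigenvalues whose positions it cannot see, to find each of them exactly once, and to order them. It must also keep all numbers within a fixed-point range.

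### 1.1 Our contribution.

Throughout, $0\preceq A\preceq I$. We call $A$ *$g$-separated* if any two of its $d$ eigenvalues differ by at least $g$.

**All components in the depth of the first.** For $g$-separated matrices, Theorem 1 computes all $d$ eigenprojectors, in order, by a deterministic circuit of polynomial size and depth
$$\log_2(1/g)+O\big(\log\log(1/(g\varepsilon))\big).$$
There is no factor $k$, and not even an additive $\log d$. The circuit replaces each eigenvalue by its rank and then applies a Fourier transform. It splits the rank into dyadic scales. A fine scale is deep to compute but contributes a small number, a coarse scale is the opposite, and the two costs add up to the same depth at every scale.

**All components from logarithmically many matrix products.** Theorem 2 and Corollary 1 give a randomized circuit that diagonalizes any $0\preceq A\preceq I$ with $O(\log(d/(\varepsilon\delta)))$ matrix products and nearly quadratic additional work. The term $\log_2(1/\varepsilon)$ in its depth has coefficient one. Its output is already normalized, so the delayed division of [5] disappears as well. For inverse-polynomial $\varepsilon$ and $\delta$, we obtain Boolean circuits of depth $O(\log^2d)$ and size $O(d^{\omega+\eta})$, for any fixed $\eta>0$, where $\omega$ is the exponent of matrix multiplication (Corollary 2).

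**Lower bound.** Suppose a circuit returns only the first component, fails with probability at most $\delta$, and leaves the client a vector of norm between $2^{-b}$ and $2^b$. Theorem 3 shows that to handle gap $g$ it needs depth
$$(1-4\delta)\log_2(1/g)-O\big(\sqrt b+\log\log(1/g)\big).$$
Hence, as $\delta\to0$, neither randomness nor a delayed normalization with $b=O(\log(1/g))$ improves the leading term.

The results are asymptotic, and we report no implementation. For a few well-separated components, the matrix-vector iteration of [5] can use less total work. We do not know whether one circuit can have both the depth of Theorem 1 and the cost of Theorem 2.

### 1.2 Prior works.

**Homomorphic PCA.** Pereira and Aranha [17], Panda [16] and Ma [13] use the power method and, like [5], extract the components one after another. Froelicher et al. [10] use tridiagonalization and QR iterations, whose number of sequential steps is at least linear in the size of the matrix being diagonalized.

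**Fast eigensolvers.** Stable spectral bisection runs in nearly matrix multiplication time [1, 20]; see [9] for a survey. It uses QR factorizations and branching. On a separated spectrum it needs at least $\log_2 d$ successive rounds, each with its own sign iteration. Shah [20] has a better constant in the word length than we do. Sobczyk's deterministic algorithm [23], based on tridiagonal reduction, has a better dependence on $\varepsilon$ in its exact-arithmetic operation count. Our gain over these works is logarithmic depth, without division, at nearly the same work.

The closest work is that of Ben-Or and Eldar [2]. They isolate one eigenvector with a random power of $\exp(\sqrt{-1}A)$ and repeat this in parallel, obtaining Boolean depth $O(\log^2d)$ and size $\tilde O(d^{\omega+1})$. They conjecture that the whole decomposition can be computed stably for about the cost of one eigenvector. Corollaries 1 and 2 confirm this.

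**Techniques.** The random powers come from [2]. Hashing frequencies into bins and locating them by a ratio of bin values come from sparse Fourier transforms [11, 18]. We also use filter diagonalization [25], baby-step giant-step power projection [21], Smith's doubling [22], dyadic phases [12], ranking by pairwise comparisons [4], composite sign approximation [7], and random perturbation to create gaps [1, 2, 24]. The lower bound combines an integral argument of Newman [15] with an inequality of Beurling [3].

## 2 Preliminaries

**Notations.** We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean and operator norms, and $\mathsf e(X)=\exp(\sqrt{-1}X)$. The distance from $\theta$ to $2\pi\mathbb Z$ is $|\theta|_{\mathbb T}$. The bracket $[S]$ is $1$ if $S$ holds and $0$ otherwise.

The input is a real symmetric $d\times d$ matrix with $0\preceq A\preceq I$ and $d\ge2$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\mathbf u_i$ and projectors $P_i=\mathbf u_i\mathbf u_i^t$. For $g,\varepsilon,\delta\in(0,1/2]$, let
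$$n=\lceil\log(1/g)\rceil,\qquad \ell=\lceil\log(d/(g\varepsilon\delta))\rceil,$$
where $\delta$ is set to $1/2$ for the deterministic algorithm. The integer $p\ge2\ell$ is the working precision.

### 2.1 Arithmetic circuits

An arithmetic circuit uses $+,-,\times$ and real constants. Complex numbers are pairs of reals. A randomized circuit is drawn from a distribution that does not depend on the input.

The *depth* is the largest number of multiplications on a path, so a matrix product has depth one. Our upper bounds also count multiplications by constants. The lower bound holds even if those are free.

A circuit *works with $O(\ell)$-bit words* if, for some $p=O(\ell)$, its guarantee survives an adversarial error of at most $2^{-p}$ in every input, constant and intermediate value, and all values have magnitude $2^{O(\ell)}$. For a randomized circuit, this is required outside its failure event.

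### 2.2 Basic algorithms

**Exponential.** Let $X$ be Hermitian with $\|X\|\le2^j$, $j\ge0$. The Taylor polynomial of degree $p$ gives $\mathsf e(X/2^j)$ within $2^{-p}$, and we square it $j$ times. This takes $O(p+j)$ products and depth $j+O(\log p)$.

**Sign and tests.** The odd polynomial $\phi(x)=(3x-x^3)/2$ is increasing on $[-1,1]$ and maps this interval to itself. It satisfies $\phi(x)\ge11x/8$ on $[0,1/2]$ and $1-\phi(x)^2\le(1-x^2)^2$ on $[-1,1]$. So $O(\log(p/\mu))$ iterations give an odd polynomial $\mathsf{Sgn}_\mu$, bounded by $1$ on $[-1,1]$ and within $2^{-p}$ of $\operatorname{sgn}x$ for $\mu\le|x|\le1$.

After scaling, this evaluates $[x>0]$ whenever $\mu\le|x|\le1/\mu$. For integers, we evaluate $[a=b]$ as $[(a-b)^2<1/2]$.

**Inverse square root.** For $x\in[\mu,1]$, iterate $y\leftarrow y(3-xy^2)/2$ from $y=1$. Then $\sqrt x\,y$ evolves by $\phi$, so $O(\log(p/\mu))$ steps give $x^{-1/2}$ within $2^{-p}$. We call the result $\mathsf{InvSqrt}(x)$.

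**Comparison.** Iterating $\phi$ would lose a constant factor in the leading term of the depth. The following comparator avoids this loss.

**Lemma 1.** *For $0\le j\le p$, there is an odd function $s_j:[-1,1]\to[-1,1]$ such that $|s_j(x)-\operatorname{sgn}x|\le2^{-p}$ for $|x|\ge2^{-j}$. It is computed from $\mathsf e(x),\mathsf e(2x),\dots,\mathsf e(2^jx)$ with $O(p^2)$ operations and depth $O(\log p)$.*

*Proof.* Define
$$h_j(x)=\sum_{l=0}^{j}\sin(2^lx)\prod_{l'<l}\cos(2^{l'}x)=\sum_{l=0}^j\frac{\sin^2(2^lx)}{2^l\sin x}.$$
The first form shows that $|h_j|\le j+1$, and it is evaluated with balanced products. The second form shows that no term has sign opposite to $x$. If $2^{-j}\le|x|\le1$, some $l\le j$ satisfies $1/2<2^l|x|\le1$, and that term has absolute value at least $\sin^2(1/2)>1/5$. Take $s_j=\mathsf{Sgn}_\mu(h_j/(j+1))$ with $\mu=1/(5j+5)$. □

### 2.3 Error propagation

Let $\Gamma\ge2$. A *block* is one of the following computations on scalars or matrices whose dimensions and exact norms are at most $\Gamma$.

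- (a) A sum of at most $\Gamma$ terms, or a product of two factors.
- (b) A product of at most $\Gamma$ factors of norm at most $1$, in any bracketing. Repeated subproducts may be reused.
- (c) An iteration $X\leftarrow\Phi_j(X,Z)$ with $O(\log\Gamma)$ steps. Each $\Phi_j$ has a bounded number of layers of type (a), and is $O(1)$-Lipschitz in $X$ within distance $1/\Gamma$ of the exact values.

Repeated squaring is of type (b). The iterations for $\mathsf{Sgn}_\mu$, on scalars or matrices, and for $\mathsf{InvSqrt}$ are of type (c) once $\Gamma$ is a large enough power of $dp/\mu$.

**Lemma 2.** *There is a constant $C$ with the following property. If the inputs and operations of a block have entrywise errors at most $\eta\le\Gamma^{-2C}$, then all its values have errors at most $\Gamma^C\eta$.*

*Proof.* Entrywise and operator norm errors differ by a factor at most $\Gamma$. Type (a) is immediate. For (b), unfold the computation into a tree with fewer than $2\Gamma$ nodes. Induction on the tree bounds the error by $(1+\Gamma\eta)^{2\Gamma}-1\le4\Gamma^2\eta$.

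For (c), the errors satisfy $\eta_{j+1}\le O(1)\eta_j+\Gamma^{O(1)}\eta$ as long as $\eta_j\le1/\Gamma$. Over $O(\log\Gamma)$ steps they remain at most $\Gamma^{O(1)}\eta$, which is below $1/\Gamma$ for large $C$. □

Both algorithms below consist of a bounded number of stages, each a parallel collection of blocks with $\Gamma=(2^\ell p)^{O(1)}$. We analyze their *exact runs*, in which exponentials, tests and inverse square roots return their exact values. The approximation errors of Section 2.2 are treated as further errors of size $2^{-p}$.

By Lemma 2, the actual output is within $2^{-p}(2^\ell p)^{O(1)}$ of the exact one, where the exponent does not depend on $p$. We fix $p=C'\ell$ with $C'$ so large that this is at most $\varepsilon/2$ and Lemma 2 applies at every stage.

## 3 Rank-based PCA algorithm

In this section, we minimize the depth for $g$-separated matrices. Such matrices exist only if $d\le1+1/g$, so here $\ell=O(\log(1/(g\varepsilon)))$.

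### 3.1 The rank operator

Since $\sum_{i'}\operatorname{sgn}(\lambda_{i'}-\lambda_i)=2i-1-d$, the matrix
$$R=\sum_{i'}s_n(\lambda_{i'}I-A)$$
has the eigenvectors of $A$, and its eigenvalues are close to known integers. A discrete Fourier transform of the matrices $\mathsf e(\pi tR/d)$ then gives the projectors.

Computing $R$ takes about $n$ levels, and exponentiating it would take another $\log d$. To save these, we split $R$ into scales and exponentiate each scale as soon as it is ready. Below, $s_{-1}=0$, and $\operatorname{tr}_2$ is the linear map with $\operatorname{tr}_2(X\otimes Y)=(\operatorname{tr}Y)X$.

**Algorithm 1:** Rank-based PCA (RankPCA)

**Input:** a $g$-separated matrix $A$.
**Output:** approximations $\hat P_1,\dots,\hat P_d$ of $P_1,\dots,P_d$.

1. Set $\Delta\leftarrow I\otimes A-A\otimes I$, and compute $\mathsf e(2^j\Delta)$ for $0\le j\le n$.
2. For $0\le j\le n$, set $R_j\leftarrow\operatorname{tr}_2\big(s_j(\Delta)-s_{j-1}(\Delta)\big)$.
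3. For $0\le t<d$ and $0\le j\le n$, compute $\mathsf e(\pi tR_j/d)$ using $n+6-j$ squarings.
4. Return the real parts of
$$\hat P_i\leftarrow\frac1d\sum_{t=0}^{d-1}\mathsf e\Big(-\frac{\pi t(2i-1-d)}d\Big)\prod_{j=0}^n\mathsf e\Big(\frac{\pi tR_j}d\Big),\qquad 1\le i\le d.$$

In the client-server scenario of [5], the server would send $\hat P_i\mathbf v$ for a random $\mathbf v$ and $i\le k$, and the client would normalize these vectors.

### 3.2 Correctness proof

**Theorem 1.** *For every $g$-separated $A$ with $0\preceq A\preceq I$, Algorithm 1 returns matrices with $\|\hat P_i-P_i\|\le\varepsilon$ for all $i$. It is a deterministic arithmetic circuit of size $(d\ell)^{O(1)}$ and depth $\log(1/g)+O(\log\ell)$, and it works with $O(\ell)$-bit words.*

The proof rests on a bound for each scale.

**Lemma 3.** *In the exact run, $\|R_j\|\le2^{n+4-j}$ for $0\le j\le n$.*

*Proof.* Let $\psi_j=s_j-s_{j-1}$. The matrix $\Delta$ has eigenvalue $\lambda_{i'}-\lambda_i\in[-1,1]$ on $\mathbf u_i\otimes\mathbf u_{i'}$. Hence
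$$R_j=\sum_i\Big(\sum_{i'}\psi_j(\lambda_{i'}-\lambda_i)\Big)P_i.\tag{3.1}$$
Fix $i$. The term $i'=i$ vanishes because $\psi_j$ is odd. By separation, at most $2\cdot2^{1-j}/g\le2^{n+2-j}$ other indices satisfy $|\lambda_{i'}-\lambda_i|<2^{1-j}$, and each contributes at most $2$ in absolute value.

Further indices exist only if $j\ge1$. For them, both $s_j$ and $s_{j-1}$ are within $2^{-p}$ of the sign. They contribute at most $d\,2^{1-p}\le1$ in total. □

*Proof (of Theorem 1).* By Lemma 3, $\|\pi tR_j/d\|\le2^{n+6-j}$, so Step 3 uses enough squarings. By (3.1), the $R_j$ commute and sum to $R$. The eigenvalue of $R$ on $\mathbf u_{i'}$ is within $d2^{-p}$ of $2i'-1-d$. In the exact run, the eigenvalue of $\hat P_i$ on $\mathbf u_{i'}$ is therefore within $\pi d2^{-p}\le\varepsilon/2$ of
$$\frac1d\sum_{t=0}^{d-1}\mathsf e\big(2\pi t(i'-i)/d\big)=[i'=i].$$
Section 2.3 accounts for the other $\varepsilon/2$ and for the word length.

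By Lemma 1, $R_j$ is ready at depth $j+O(\log p)$. Its exponentials are ready at depth
$$j+(n+6-j)+O(\log p)=n+O(\log p),$$
whatever the value of $j$. A balanced product in Step 4 adds $O(\log p)$. Finally, the algorithm performs $(dp)^{O(1)}$ operations on matrices of dimension at most $d^2$. □

## 4 Hashing-based PCA algorithm

Algorithm 1 uses matrices of dimension $d^2$. In this section, we bring the cost down to logarithmically many $d\times d$ products, and then remove the gap assumption.

### 4.1 Hashing the spectrum

A random power $W$ of a unitary function of $A$ has the eigenvectors of $A$. With high probability its eigenvalues are $(\delta/d\ell)^{O(1)}$ apart, even when $g$ is far smaller. We locate all of them from scalar samples, recover all eigenvectors with one shared sequence of products, and sort at the end.

Let $N=2^\kappa$ be the least power of two with $N\ge2^{10}dp/\delta$. Then $\kappa=O(\log(d\ell/\delta))=O(\ell)$. Set
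$$J=n+3\kappa+3,\qquad K=128d\kappa,\qquad m=2\lceil p/\kappa\rceil.$$
With $T_K$ the Chebyshev polynomial and $\gamma=1/(16d)$, we use the Dolph–Chebyshev window
$$G(\theta)=\left(\frac{T_K(\cos(\theta/2)/\cos\gamma)}{T_K(1/\cos\gamma)}\right)^2=\sum_{|t|\le K}G_t\,\mathsf e(t\theta).$$
A *bin* is a pair $c=(r,\theta)$, where $1\le r\le\kappa$ and $\theta$ is one of $7K$ equally spaced angles. There are $896d\kappa^2\le N^2$ bins, which we order arbitrarily. All tests and inverse square roots use $\mu=N^{-13}$.

**Algorithm 2:** Hashing-based PCA (HashPCA)

**Input:** a $g$-separated matrix $A$.
**Output:** approximate eigenpairs $(\hat\lambda_i,\hat{\mathbf u}_i)$ for $1\le i\le d$.

1. *Sample.* Choose, uniformly and independently, $\mathbf v\in[0,d^{-1/2}]^d$, integers $\tau,\sigma_1,\dots,\sigma_\kappa\in[0,2^J)$, and $\rho\in[N^{-9}/2,N^{-9}]$.
2. *Square.* Compute $U\leftarrow\mathsf e(A/N^3)$, the powers $U_j\leftarrow U^{2^j}$ for $0\le j\le J+2\kappa$, and $W\leftarrow U^\tau$.
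3. *Hash.* For each bin $c=(r,\theta)$, compute
$$x_c\leftarrow\sum_{|t|\le K}G_t\,\mathsf e(-t\theta)\,\mathbf v^*U^{t\sigma_r}\mathbf v,\qquad x'_c\leftarrow\sum_{|t|\le K}G_t\,\mathsf e(-t\theta)\,\mathbf v^*U^{\tau+t\sigma_r}\mathbf v.$$
4. *Locate.* For each bin, set
$$f_c\leftarrow\big[x_c^2-N^{12}(x_c^2-|x_c'|^2)>\rho\big],\qquad z_c\leftarrow f_c\,x_c'\cdot\mathsf{InvSqrt}(f_cx_c+1-f_c)^2.$$
5. *Remove duplicates.* For each bin $c$ and each $1\le a\le d$, set
$$f'_c\leftarrow f_c\Big[\sum_{c'<c}\big[|z_c-z_{c'}|^2<N^{-7}\big]=0\Big],\qquad \hat w_a\leftarrow\sum_cf'_c\Big[\sum_{c'\le c}f'_{c'}=a\Big]z_c.$$
6. *Filter.* Set $Y\leftarrow(\mathbf v|\cdots|\mathbf v)$ and $Z\leftarrow\operatorname{diag}(\hat w_1,\dots,\hat w_d)^*$. For $j=0,\dots,4\kappa-1$, update
$$Y\leftarrow2^{-m}\sum_{t=0}^m\binom mtW^{t2^j}\,Y\,Z^{t2^j}.$$
7. *Normalize.* Replace $Y$ by its real part, and each column $\mathbf y_a$ by $\mathsf{InvSqrt}(\|\mathbf y_a\|^2)\,\mathbf y_a$.
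8. *Sort.* Compute $\zeta_{a,j}\leftarrow\mathbf y_a^*U_{j+3\kappa}\mathbf y_a$ for $0\le j\le n$. Let $S_{a,a'}$ be the output of the circuit for $s_n$ on the phases $(\zeta_{a',j}\overline{\zeta_{a,j}})_{j\le n}$. Return
$$\hat{\mathbf u}_i\leftarrow\sum_a\Big[1+\sum_{a'\ne a}\frac{1+S_{a,a'}}2=i\Big]\mathbf y_a,\qquad\hat\lambda_i\leftarrow\hat{\mathbf u}_i^*A\hat{\mathbf u}_i.$$

### 4.2 Correctness proof

We state the theorem and derive its two consequences first.

**Theorem 2.** *Let $A$ be $g$-separated with $0\preceq A\preceq I$. With probability at least $1-\delta$, Algorithm 2 satisfies $\min_\pm\|\hat{\mathbf u}_i\pm\mathbf u_i\|\le\varepsilon$ and $|\hat\lambda_i-\lambda_i|\le\varepsilon$ for all $i$. It uses $O(\ell)$ products of $d\times d$ matrices and $d^2\ell^{O(1)}$ other operations. It has depth $\log(1/g)+O(\log(d\ell/\delta))$ and works with $O(\ell)$-bit words.*

**Corollary 1.** *Let $\ell_0=\log(d/(\varepsilon\delta))$. There is a randomized arithmetic circuit that, for every $0\preceq A\preceq I$, returns $V$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_i)$ such that, with probability at least $1-\delta$,*
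$$\|A-V\hat\Lambda V^t\|\le\varepsilon,\qquad\|V^tV-I\|\le\varepsilon,\qquad\max_i|\hat\lambda_i-\lambda_i|\le\varepsilon.\tag{4.1}$$
*It uses $O(\ell_0)$ products of $d\times d$ matrices and $d^2\ell_0^{O(1)}$ other operations. It has depth $\log(1/\varepsilon)+O(\log(d\ell_0/\delta))$ and works with $O(\ell_0)$-bit words.*

*Proof.* We use Minami's estimate [14], in the generality of [8]. Add to a fixed $d\times d$ Hermitian matrix a diagonal matrix with independent entries whose densities are at most $\varrho$. Then any interval of length $w$ contains two or more eigenvalues with probability at most $(\pi\varrho dw)^2$.

Let $\eta=\varepsilon/2$ and $H=(1-\eta)A+\eta\operatorname{diag}(\xi)$, with $\xi$ uniform in $[0,1]^d$. Then $0\preceq H\preceq I$ and $\|H-A\|\le\eta$. Put $g=\delta\eta/(160d^3)$.

By Weyl's inequality, the spectrum of $H$ lies in $d$ fixed intervals of length $\eta$. So there is a fixed family of at most $2d\eta/g$ intervals of length $2g$ such that any two eigenvalues closer than $g$ lie in a common one. Hence $H$ fails to be $g$-separated with probability at most
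$$\frac{2d\eta}g\Big(\frac{2\pi dg}\eta\Big)^2\le\frac\delta2.$$
Apply Theorem 2 to $H$ with accuracy $\varepsilon/(16d)$ and failure probability $\delta/2$, and let $V=(\hat{\mathbf u}_1|\cdots|\hat{\mathbf u}_d)$. Then $V$ is within $\varepsilon/16$ of an orthogonal eigenvector matrix of $H$, and $\|H-V\hat\Lambda V^t\|\le\varepsilon/2$. This gives (4.1). The costs follow from $\log(1/g)=\log(1/\varepsilon)+O(\log(d/\delta))$. □

**Corollary 2.** *Fix $\eta>0$ and let $\varepsilon,\delta\ge d^{-O(1)}$. For $0\preceq A\preceq I$ given in fixed-point form, randomized Boolean circuits of depth $O(\log^2d)$ and size $O(d^{\omega+\eta})$ achieve (4.1) with probability at least $1-\delta$.*

*Proof.* The circuit of Corollary 1 has $O(\log d)$ layers. Each consists of matrix products, scalar products, or sums of $d^{O(1)}$ terms, on $O(\log d)$-bit words. We evaluate each layer exactly and then round.

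A recursive bilinear algorithm with carry-save additions multiplies such matrices in Boolean depth $O(\log d)$ and size $O(d^{\omega+\eta/2})$. The other operations take depth $O(\log d)$ per layer and size $d^2\log^{O(1)}d$ in total. Rounding the random reals is one of the permitted errors, and multiplexers implement the wiring that depends on the random exponents. □

We now turn to the lemmas needed for Theorem 2. Write
$$\alpha_i=\mathbf u_i^*\mathbf v,\qquad w_i=\mathsf e(\tau\lambda_i/N^3),\qquad\varphi_{r,i}=\sigma_r\lambda_i/N^3.$$
Then $\sum_i|\alpha_i|^2\le1$. In the exact run, for $c=(r,\theta)$,
$$x_c=\sum_iq_{c,i},\qquad x'_c=\sum_iq_{c,i}w_i,\qquad\text{where } q_{c,i}=|\alpha_i|^2G(\varphi_{r,i}-\theta).\tag{4.2}$$

**Lemma 4.** *We have $0\le G\le1$. Moreover, $G(\theta)\ge1/2$ if $|\theta|_{\mathbb T}\le1/(2K)$, and $G(\theta)\le N^{-21}$ if $|\theta|_{\mathbb T}\ge1/(8d)$.*

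*Proof.* Since $|T_K|\le1$ on $[-1,1]$ and $|T_K|$ increases with $|x|$ outside this interval, $0\le G\le G(0)=1$. Bernstein's inequality gives $|G'|\le K$, which proves the second claim.

For $|\theta|_{\mathbb T}\ge2\gamma$, the numerator in the definition of $G$ has absolute value at most $1$. Also, $1/\cos\gamma\ge\cosh\gamma$, so $T_K(1/\cos\gamma)\ge\cosh(K\gamma)\ge e^{8\kappa}/2$. Thus $G(\theta)\le4e^{-16\kappa}\le N^{-21}$. □

**Lemma 5.** *With probability at least $1-\delta$, all of the following hold.*

- *(i) $|\alpha_i|\ge N^{-2}$ for every $i$.*
- *(ii) $|w_i-w_{i'}|\ge N^{-3}$ for all $i\ne i'$.*
- *(iii) For every $i$, there is an $r$ with $|\varphi_{r,i}-\varphi_{r,i'}|_{\mathbb T}>1/(4d)$ for all $i'\ne i$.*
- *(iv) The two sides of every test in Step 4 differ by at least $N^{-12}$.*

*Proof.* Some coordinate of $\mathbf u_i$ has absolute value at least $d^{-1/2}$. Conditioning on the other coordinates of $\mathbf v$ gives $\Pr[|\alpha_i|<N^{-2}]\le2d/N^2$. So (i) fails with probability at most $2d^2/N^2$.

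Next, let $t$ be a uniform integer in $[0,2^J)$, and let $h=|\lambda_i-\lambda_{i'}|/N^3$ with $i\ne i'$. We claim that
$$\Pr\big[|th|_{\mathbb T}\le\eta\big]\le2\eta\qquad\text{for }N^{-3}\le\eta\le1.\tag{4.3}$$
Indeed, $h\le\eta$ and $2^Jh\ge8$. At most $2^Jh/(2\pi)+2\le2^Jh/2$ of the intervals $2\pi\mathbb Z+[-\eta,\eta]$ meet $[0,2^Jh)$. Each contains at most $2\eta/h+1\le3\eta/h$ multiples of $h$. This proves (4.3).

Taking $\eta=2N^{-3}$ shows that (ii) fails with probability at most $2d^2/N^3$, since a chord is at least $2/\pi$ times its arc. Taking $\eta=1/(4d)$ shows that a given $r$ fails for a given $i$ with probability at most $1/2$. By independence, (iii) fails with probability at most $d2^{-\kappa}=d/N$.

Finally, $\rho$ is independent of the left-hand sides in Step 4, and its density is $2N^9$. So (iv) fails with probability at most $N^2\cdot2N^{-12}\cdot2N^9=4/N$. The four bounds sum to less than $\delta$. □

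In the next two lemmas, we assume (i)–(iv) and consider the exact run.

**Lemma 6.** *There is a permutation $\iota$ with $|\hat w_a-w_{\iota(a)}|\le N^{-6}$ and $|\hat w_a|\le1$ for all $a$. All tests and inverse square roots in Steps 4 and 5 receive arguments in their valid ranges.*

*Proof.* By (4.2), $|x'_c|\le x_c\le1$. Suppose $f_c=1$. Then $x_c^2>\rho$, so $x_c\ge N^{-5}$. The number $z_c=x'_c/x_c$ is the mean of the $w_i$ under the probability weights $q_{c,i}/x_c$. Their variance is
$$1-|z_c|^2=\frac{x_c^2-|x_c'|^2}{x_c^2}<N^{-12}.$$
Hence $z_c$ is within $N^{-6}$ of some $w_i$, and this $i$ is unique by (ii). We say that $c$ *reports* $i$.

Every index $i$ is reported. Choose $r$ by (iii), and choose $c=(r,\theta)$ with $|\theta-\varphi_{r,i}|_{\mathbb T}\le\pi/(7K)<1/(2K)$. All other phases $\varphi_{r,i'}$ are at distance at least $1/(8d)$ from $\theta$. By Lemma 4 and (i),
$$q_{c,i}\ge N^{-4}/2,\qquad\sum_{i'\ne i}q_{c,i'}\le N^{-21}.$$
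Thus $x_c-|x'_c|\le2N^{-21}$, and the left-hand side of the test is at least $N^{-8}/4-4N^{-9}>\rho$. Also, $|z_c-w_i|\le4N^{-17}$. So $c$ reports $i$.

If two bins report the same index, or neither reports, then $|z_c-z_{c'}|\le2N^{-6}$. In all other cases, $|z_c-z_{c'}|\ge N^{-3}/2$. Therefore $f'_c=1$ exactly for the first bin that reports each index, and Step 5 lists these $d$ values $z_c$.

The distance tests have margin at least $N^{-8}$, the integer tests have margin $1/2$, and (iv) covers the tests in Step 4. All tested quantities have absolute value at most $N^{13}$. The arguments of $\mathsf{InvSqrt}$ lie in $[N^{-5},1]$. □

**Lemma 7.** *After Step 6, the $a$-th column of $Y$ is within $2^{-p}$ of $\beta_a\alpha_{\iota(a)}\mathbf u_{\iota(a)}$, where $|\beta_a|\le1$ and $|\beta_a-1|\le1/N$.*

*Proof.* Let
$$\mathcal D(z)=\prod_{j<4\kappa}\frac{1+z^{2^j}}2=N^{-4}\sum_{t=0}^{N^4-1}z^t.$$
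By the binomial theorem, the column equals $\mathcal D(\overline{\hat w_a}W)^m\mathbf v$. For $|z|\le1$, we have
$$|\mathcal D(z)|\le1,\qquad|\mathcal D(z)-1|\le N^4|1-z|,\qquad|\mathcal D(z)|\le\frac2{N^4|1-z|}.$$
Put $z=\overline{\hat w_a}w_i$, so that $|1-z|=|w_i-\hat w_a|$. If $i=\iota(a)$, then $|\mathcal D(z)^m-1|\le mN^{-2}\le1/N$. Otherwise $|1-z|\ge N^{-3}/2$, and $|\mathcal D(z)|^m\le(4/N)^m\le N^{-m/2}\le2^{-p}$. The claim follows because $\|\mathbf v\|\le1$. □

*Proof (of Theorem 2).* **Accuracy.** Assume the event of Lemma 5. We treat the remainder in Lemma 7 and the error of $s_n$ as further errors of size $2^{-p}$, and omit them from the exact run.

The squared norms in Step 7 then lie in $[N^{-5},1]$, and this step gives $\mathbf y_a=\pm\mathbf u_{\iota(a)}$. Hence $\zeta_{a,j}=\mathsf e(2^j\lambda_{\iota(a)})$, and Lemma 1 gives $S_{a,a'}=\operatorname{sgn}(\lambda_{\iota(a')}-\lambda_{\iota(a)})$. The bracket in Step 8 is thus $[\iota(a)=i]$, and the exact output is $(\lambda_i,\pm\mathbf u_i)$.

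All powers, and all vectors $U^t\mathbf v$ below, are blocks of type (b). Step 6 is of type (c), since it has $4\kappa$ updates, each a convex combination of maps of norm at most $1$. Everything else is a bounded number of layers of type (a) and calls to Section 2.2. So Section 2.3 gives the accuracy and the word length.

**Cost of Steps 2 and 3.** The matrices $U_j$ take $O(p+J)$ products, and $U_j$ is ready at depth $j+O(\log p)$. We accumulate $W$ from the lowest bit of $\tau$ upwards. This takes at most $J$ products and stays one level behind the squarings.

Let $Q=\lceil\sqrt K\rceil$. Write each $t$ with $|t|\le K$ as $t_1+Qt_2$, where $0\le t_1<Q$ and $|t_2|\le Q$. For $\tau'\in\{0,\tau\}$,
$$\mathbf v^*U^{\tau'+t\sigma_r}\mathbf v=\big(U^{-Qt_2\sigma_r}\mathbf v\big)^*\big(U^{\tau'+t_1\sigma_r}\mathbf v\big).$$
So all samples are entries of the Gram matrix of $M=\kappa(4Q+1)=O(\kappa^{3/2}\sqrt d)$ vectors. Their exponents are public and have absolute value less than $2^{J+2\kappa}$.

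We compute these vectors together, starting from $M$ copies of $\mathbf v$. At step $j$, take the columns whose exponent has bit $j$ set in its absolute value. Multiply them by $U_j$ or by $U_j^*$, according to the sign of the exponent. This also stays one level behind the squarings.

If $M\le d$, each step costs two matrix products, and the Gram matrix costs one. If $M>d$, then $d$ and $M$ are both $O(\kappa^3)$, and these products cost $\ell^{O(1)}$ scalar operations. The sums in Step 3 take $O(\kappa K^2)=O(d^2\kappa^3)$ operations. Step 3 ends at depth $J+O(\kappa)=n+O(\kappa)$.

**Cost of Steps 4 to 8.** Steps 4, 5 and 7 make $O(d^2\kappa^4)$ calls to tests and inverse square roots, in a bounded number of rounds of depth $O(\kappa)$.

In Step 6, all powers $W^{t2^j}$ take $O(m\kappa)$ products and depth $O(\kappa+\log m)=O(\kappa)$. Each update takes $O(m)$ products and constant depth. The total number of products is $O(m\kappa)=O(p+\kappa)$.

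Step 8 uses $O(n)$ matrix products and $O(d^2)$ comparators and tests, in depth $O(\kappa)$. Altogether, we have $O(\ell)$ matrix products, $d^2\ell^{O(1)}$ other operations, and depth $n+O(\kappa)$. □

*Remark 1.* The proofs in this section use that $A$ is real only when taking the real part in Step 7. If that operation is omitted, Theorem 2 and its corollaries hold for complex Hermitian matrices, the setting of [2]. Signs become unit complex factors, and $V^t$ becomes $V^*$.

## 5 Lower bound

In this section, we show that the leading terms of the depths cannot be reduced. Fix any matrix $A'$ of size $d-2$ with $0\preceq A'\preceq I/4$, and let
$$A_x=\operatorname{diag}\Big(\frac{3+x}4,\frac{3-x}4\Big)\oplus A',\qquad 2g\le|x|\le1.$$
The two largest eigenvalues of $A_x$ differ by at least $g$. The first component is $\mathbf e_1$ for $x>0$ and $\mathbf e_2$ for $x<0$.

**Theorem 3.** *Let $0<g\le1/16$, $b\ge1$ and $0\le\delta<1/4$. Suppose a randomized arithmetic circuit of depth $L$ returns, for each $A_x$ and with probability at least $1-\delta$, a real vector $\mathbf y$ with*
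$$2^{-b}\le\|\mathbf y\|\le2^b,\qquad\sin\angle(\mathbf y,\mathbf u_1)\le1/3.$$
*Then $L\ge(1-4\delta)\log(1/g)-O(\sqrt b+\log\log(1/g))$. This holds in exact arithmetic and for circuits of any size.*

**Corollary 3.**

- *(i) If $g\le1/(8d)$, any deterministic circuit that computes $P_1$ within $1/10$ on all $g$-separated $0\preceq A\preceq I$ has depth at least $\log(1/g)-O(\log\log(1/g))$.*
- *(ii) If $\varepsilon\le1/192$ and $\delta<1/4$, any circuit that achieves (4.1) with probability at least $1-\delta$ on all $0\preceq A\preceq I$ has depth at least $(1-4\delta)\log(1/\varepsilon)-O(\log\log(1/\varepsilon))$.*

*Proof.* For (i), choose $A'$ to be $g$-separated, so that every $A_x$ is. Apply Theorem 3 to $\mathbf y=\hat P_1(\mathbf e_1+\mathbf e_2)$ with $b=1$ and $\delta=0$.

For (ii), let $A'=0$ and $\mathbf y=V\mathbf e_1$. From (4.1), $1/2\le\|\mathbf y\|\le2$ and $\|A_x\mathbf y-\lambda_1\mathbf y\|\le4\varepsilon\|\mathbf y\|$. So $\sin\angle(\mathbf y,\mathbf u_1)\le4\varepsilon/g$, and we apply Theorem 3 with $g=12\varepsilon$. □

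The proof of Theorem 3 uses the following classical facts.

**Lemma 8.** *Let $F\ne0$ be a polynomial, let $M_F(r)=\max_{|z|=r}|F(z)|$, and let $0<r<R$.*

*(i) (Beurling [3]; see also [19].) Let $0<\mu<M_F(r)$, and let $\mathcal E$ be the set of $t\in(r,R)$ with $\min_{|z|=t}|F(z)|\le\mu$. Then*
$$\ln\frac{M_F(R)}\mu\ge\frac12\exp\Big(\frac12\int_{\mathcal E}\frac{dt}t\Big)\ln\frac{M_F(r)}\mu.$$

*(ii) If $F$ has $k$ zeros in $|z|\le r$, then $M_F(r)\le(2r/R)^kM_F(R)$.*

*(iii) With $\zeta$ running over the zeros of $F$,*
$$\int_0^r\Big|\ln\Big|\frac{F(x)}{F(-x)}\Big|\Big|\,\frac{dx}x\le5\sum_\zeta\min\Big(1,\frac r{|\zeta|}\Big).$$

*Proof.* Part (i) is quoted. For (ii), divide $F$ by the $k$ Blaschke factors $R(z-\zeta)/(R^2-\bar\zeta z)$ and apply the maximum principle. Each factor has modulus $1$ on $|z|=R$ and at most $2rR/(R^2+r^2)\le2r/R$ on $|z|=r$.

For (iii), a zero at the origin contributes nothing. A zero $\zeta\ne0$ contributes at most $\int_0^a\ln\frac{1+t}{|1-t|}\frac{dt}t$ with $a=r/|\zeta|$. This integral is at most $\pi^2a/4$ for $a\le1$, by its power series, and it equals $\pi^2/2$ for $a=\infty$. □

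*Proof (of Theorem 3).* Let $T=\ln(1/(2g))\ge2$ and $\beta=2\delta T$, and let $\nu$ be the measure $dx/x$. Let $E$ be the set of $x\in[2g,1]$ such that the circuit succeeds on both $A_x$ and $A_{-x}$. By averaging, we can fix the random choices so that $\nu([2g,1]\setminus E)\le\beta$.

The output coordinates are now polynomials $y_i(x)$ of degree at most $2^L$. Define
$$q(x)=y_1(x)^2+y_2(-x)^2,\qquad P(x)=2q(x)+q(-x),\qquad F(x^2)=P(x)P(-x).$$
Both $P$ and $F$ have degree at most $D=2^{L+1}$. For $x\in E$, put $S=\|\mathbf y(x)\|^2+\|\mathbf y(-x)\|^2$. Then $8S/9\le q(x)\le S$ and $0\le q(-x)\le S/9$. With $B=6b$, this gives
$$\frac{P(x)}{P(-x)}\ge\frac{16}{11}>e^{1/3},\qquad e^{-B}\le F(x^2)\le e^B\qquad(x\in E).\tag{5.1}$$
The first inequality forces $P$ to have many zeros near the origin. We show that the second one forbids this unless $D$ is large.

**Growth.** Let $h(r)=\ln M_F(r^2)-B$ and $\Lambda=8DTe^\beta$. We claim that
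$$h(r)\le\Lambda r\qquad\text{for }2g\le r\le e^{-\beta}/4.\tag{5.2}$$
We may assume $h(r)>0$. Apply Lemma 8(i) with radii $r^2$ and $1$, and with $\mu=e^B$. The set $\mathcal E$ contains the squares of the points of $E\cap(r,1)$, so $\frac12\int_{\mathcal E}dt/t\ge\ln(1/r)-\beta$. On the other hand, $M_F(1)\le r^{-2D}M_F(r^2)$ because $\deg F\le D$. Therefore
$$\frac{e^{-\beta}}{2r}\,h(r)\le h(1)\le h(r)+2DT.$$
Since $e^{-\beta}/(2r)\ge2$, this proves (5.2).

**Upper bound on the zeros.** Let $Z(r)$ be the number of zeros of $P$ in $|\zeta|\le r$. It is also the number of zeros of $F$ in $|z|\le r^2$. Put $r_0=2ge^{\beta+1}\le1$. The set $E$ meets $[2g,r_0]$, so $M_F(r^2)\ge e^{-B}$ for $r\ge r_0$. By Lemma 8(ii) and (5.2),
$$Z(r)\le\frac{2B+\Lambda R}{\ln(R/r)}\qquad\text{if }r\ge r_0\text{ and }2r\le R\le e^{-\beta}/4.\tag{5.3}$$
Taking $R=er$ gives $Z(r)\le2B+e\Lambda r$. This bound holds for every $r\ge r_0$, because $e\Lambda r\ge D$ when $er>e^{-\beta}/4$.

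Define $s$ by $\Lambda r_0=e^{-3s}$. We will show that $s\le O(\sqrt B+\ln T)$, so assume $s\ge1$. Let $r_1=r_0e^s$ and $r_2=r_0e^{2s}$. Taking $R=1/\Lambda$ in (5.3) gives $Z(r_2)\le3B/s$. Splitting the following integral at $r_2$ and at $1$, we obtain
$$
\begin{aligned}
\sum_{P(\zeta)=0}\min\Big(1,\frac{r_1}{|\zeta|}\Big)&=\int_{r_1}^\infty Z(r)\frac{r_1\,dr}{r^2}\\
&\le\frac{3B}s+2Be^{-s}+e\Lambda r_1T+Dr_1\le\frac{5B}s+4Te^{-2s}.
\end{aligned}
$$

**Lower bound on the zeros.** We have $\nu(E\cap[2g,r_1])\ge s$. By (5.1) and Lemma 8(iii) applied to $P$, the same sum is at least $s/15$. Hence
$$\frac s{15}\le\frac{5B}s+4Te^{-2s},$$
which implies $s\le O(\sqrt B+\ln T)$. Finally, the definition of $s$ reads
$$\ln D=T-2\beta-3s-\ln(8eT)\ge(1-4\delta)T-O(\sqrt b+\ln T).$$
Since $D=2^{L+1}$, the theorem follows. □
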